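\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\title{Joint singular value expansions of several matrices\\ with optimal worst-case length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized singular value decomposition (GSVD) of a matrix pair amounts to the singular value expansions (SVEs) of two linear operators with common right vectors. We extend this characterization to any $N\ge2$ real matrices with the same number of columns, with no assumption on their individual ranks. Suppose the stacked matrix has rank $r\ge2$. We prove that the $N$ induced operators have expansions that use at most $\lceil Nr/2\rceil$ right vectors altogether, and in which the left vectors of each operator have a Gram matrix within $\delta_N$ of the identity in the spectral norm. Here $\delta_N=0$ for even $N$ and $\delta_N=\sin(\pi/(2N))$ for odd $N$. In the worst case, no smaller number of right vectors is compatible with a uniform bound on the condition numbers of the left factors. At this length, $\delta_N$ cannot be lowered when $N$ is odd and $r\ge6$ is even. For three matrices with exactly orthonormal left vectors, we show that the worst-case number of right vectors is $2r-1$.
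\end{abstract}

\noindent\textbf{Keywords} GSVD, higher-order GSVD, singular value expansion, frame, cosquare

\section{Introduction}\label{sec1}
The generalized singular value decomposition (GSVD), due to Van Loan \cite{VL} and to Paige and Saunders \cite{PS}, diagonalizes two matrices with orthogonal left factors and one shared right factor. Li \cite{Li} showed that its nontrivial part consists of the singular value expansions (SVEs) of two linear operators on the same Hilbert space. We determine what becomes of this characterization for more than two matrices.

We write $\calR(\cdot)$ and $\calN(\cdot)$ for range and null space, and $\preceq$ for the positive semidefinite order. Given $A_i\in\R^{m_i\times n}$, $1\le i\le N$, put
\[
M=\sum_{i=1}^N A_i^\top A_i,\qquad r=\rank M,\qquad \langle v,v'\rangle_M=v^\top Mv'.
\]
We call $r$ the \emph{joint rank} of the family. On the $r$-dimensional Hilbert space $\calX=(\calR(M),\langle\cdot,\cdot\rangle_M)$, define $\calA_i:\calX\to(\R^{m_i},\langle\cdot,\cdot\rangle_2)$ by $\calA_iv=A_iv$. The result for pairs \cite[Theorems 3.2 and 3.3]{Li} takes the following form.

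\begin{theorem}[GSVD as SVE]\label{thm:pair}
Let $N=2$. There are an orthonormal basis $x_1,\dots,x_r$ of $\calX$, numbers $\sigma_{ij}\ge0$ with $\sigma_{1j}^2+\sigma_{2j}^2=1$, and orthonormal bases $\{p_{ij}:\sigma_{ij}>0\}$ of $\calR(A_i)$ such that
\begin{equation}\label{eq:sve}
\calA_iv=\sum_{j:\,\sigma_{ij}>0}\sigma_{ij}\langle v,x_j\rangle_M\,p_{ij}\qquad\text{for all $v\in\calX$ and all $i$.}
\end{equation}
These data are supplied by the nontrivial GSVD components of $\{A_1,A_2\}$.
\end{theorem}

For $N\ge3$ this statement is false, since it would force the operators $\calA_i^*\calA_i$ to commute. One remedy is to keep the number of right vectors and give up orthogonality of the left ones. This is done by the higher-order GSVD of Ponnapalli, Saunders, Van Loan and Alter \cite{PSVA}, which Kempf, Goulart and Duncan \cite{KGD} extended to rank-deficient matrices. Another remedy is to enlarge the space. Commuting extensions \cite{DST,KSW} and restricted simultaneous diagonalization \cite{WJ} do so for symmetric or Hermitian matrices. There the diagonal entries may have either sign, whereas \eqref{eq:sve} needs them to be the squares $\sigma_{ij}^2$. Applying Theorem \ref{thm:pair} to the matrices two at a time gives orthonormal left vectors and at most $\lceil N/2\rceil r$ right vectors.

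The closest counting result concerns flags. Glaudo, Kravitz and Lowen \cite{GKL} proved that $N\ge2$ transverse complete flags in $\R^r$, $r\ge2$, need exactly $\lceil Nr/2\rceil$ common generators. For odd $N$ and arbitrary flags, the worst case rises to $(N-1)r/2+\lfloor 2r/3\rfloor$. Their problem involves no inner products. Three of our devices have counterparts in their work: sharing vectors around a cycle, counting vectors that can serve at most twice, and taking direct sums of small examples.

In this paper we allow $\ell\ge r$ right vectors in \eqref{eq:sve} and call $\ell$ the \emph{length}. The \emph{level} is the largest spectral-norm distance from the identity of the Gram matrix of the left vectors of one operator. Put
\begin{equation}\label{eq:deltaN}
\delta_N=\begin{cases}0,&N\text{ even},\\ \sin\dfrac{\pi}{2N},&N\text{ odd}.\end{cases}
\end{equation}
For $N,r\ge2$ we prove the following.
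\begin{enumerate}
\item Every family has an expansion of length at most $\lceil Nr/2\rceil$ and level at most $\delta_N$ (Theorem \ref{thm:main}). For $N=2$ this is Theorem \ref{thm:pair}.
\item For every fixed level $\delta<1$, some family needs length at least $\lceil Nr/2\rceil$. If $N$ is odd and $r\ge6$ is even, no level below $\delta_N$ can be guaranteed at that length (Theorem \ref{thm:lower}).
\item For $N=3$ and level zero, the worst-case length is exactly $2r-1$ (Theorem \ref{thm:three}).
\end{enumerate}
For even $N$, the first statement follows at once from Theorem \ref{thm:pair}. The main work is the odd case. There we construct a flow on a product of orthogonal groups that removes a spectral obstruction, and whose length is bounded independently of $r$ and of the matrices. The second statement also implies that for $N\ge3$ no higher-order GSVD with only $r$ right vectors has uniformly well-conditioned left factors.

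Section \ref{sec2} defines joint expansions, Section \ref{sec3} constructs them, and Section \ref{sec4} proves the lower bounds. Section \ref{sec5} treats exactly orthonormal left vectors, and Section \ref{sec6} lists what remains open.

\section{GSVD, SVE and joint expansions}\label{sec2}

\begin{definition}
A \emph{joint SVE of length $\ell$} of $\{A_1,\dots,A_N\}$ consists of vectors $x_1,\dots,x_\ell\in\calX$, numbers $\sigma_{ij}\ge0$ with $\sum_i\sigma_{ij}^2=1$ for each $j$, and vectors $p_{ij}\in\R^{m_i}$ for $j\in J_i:=\{j:\sigma_{ij}>0\}$, such that \eqref{eq:sve} holds. With $P_i=(p_{ij})_{j\in J_i}$, its \emph{level} is $\max_i\|P_i^\top P_i-I\|_2$.

For $0\le\delta<1$, let $\ell(N,r,\delta)$ be the least $\ell$ such that every family of $N$ real matrices of joint rank $r$ has a joint SVE of length at most $\ell$ and level at most $\delta$.
\end{definition}

Put $y_j=Mx_j$. Since $\calN(M)\subseteq\calN(A_i)$, relation \eqref{eq:sve} is equivalent to
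\begin{equation}\label{eq:matrix}
A_i=\sum_{j\in J_i}\sigma_{ij}\,p_{ij}y_j^\top,\qquad 1\le i\le N .
\end{equation}
Conversely, any factorization \eqref{eq:matrix} with $y_j\in\calR(M)$ yields a joint SVE with the same left vectors: discard unused indices, rescale so that $\sum_i\sigma_{ij}^2=1$, and set $x_j=M^\dagger y_j$. We use the two forms interchangeably.

If the level is at most $\delta$, then \eqref{eq:matrix} gives
\begin{equation}\label{eq:equiv}
(1-\delta)\sum_j\sigma_{ij}^2y_jy_j^\top\preceq A_i^\top A_i\preceq(1+\delta)\sum_j\sigma_{ij}^2y_jy_j^\top .
\end{equation}
Left factors of full column rank and condition number at most $\kappa$ can be scaled to have level at most $(\kappa^2-1)/(\kappa^2+1)$. Prescribing a level below one is therefore the same as prescribing a bound on the condition numbers.

The next proposition extends the description of kernels and images in \cite{Li}.

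\begin{proposition}\label{prop:basic}
A joint SVE of level at most $\delta<1$ satisfies
\begin{equation}\label{eq:frame}
\frac{\|v\|_M^2}{1+\delta}\le\sum_{j=1}^{\ell}\langle v,x_j\rangle_M^2\le\frac{\|v\|_M^2}{1-\delta},
\qquad
\calA_i^*u=\sum_{j\in J_i}\sigma_{ij}\langle u,p_{ij}\rangle_2\,x_j
\end{equation}
for $v\in\calX$ and $u\in\R^{m_i}$. If moreover $|J_i|=\rank A_i$, then
\[
\im\calA_i=\calR(P_i),\quad \ker\calA_i^*=\calR(P_i)^\perp,\quad
\im\calA_i^*=\spn\{x_j\}_{j\in J_i},\quad \ker\calA_i=\big(\spn\{x_j\}_{j\in J_i}\big)^{\perp_M}.
\]
\end{proposition}
\begin{proof}
Summing \eqref{eq:equiv} over $i$ gives the inequalities, and taking adjoints in \eqref{eq:sve} gives $\calA_i^*$. Each image has dimension $\rank A_i$ and lies in the stated span of $|J_i|$ vectors, so it equals that span. The kernels are the orthogonal complements of the images.
\end{proof}

Thus the $x_j$ form a frame of $\calX$. At level zero it is a Parseval frame and $\calA_i^*p_{ij}=\sigma_{ij}x_j$. If in addition $\ell=r$, it is an orthonormal basis, and \eqref{eq:sve} is an ordinary SVE of each operator.

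We will also use the two-dimensional case of Wielandt's inequality.

\begin{lemma}\label{lem:wielandt}
If the Gram matrix of $u,w$ has its eigenvalues in $[a,b]$ with $a>0$, then $|\langle u,w\rangle|\le\frac{b-a}{b+a}\|u\|\|w\|$.
\end{lemma}
\begin{proof}
Let $\mu_1,\mu_2$ be the eigenvalues. Since $\|u\|\|w\|\le(\mu_1+\mu_2)/2$,
\[
1-\frac{\langle u,w\rangle^2}{\|u\|^2\|w\|^2}=\frac{\mu_1\mu_2}{\|u\|^2\|w\|^2}\ge\frac{4\mu_1\mu_2}{(\mu_1+\mu_2)^2}\ge\frac{4ab}{(a+b)^2}.\qedhere
\]
\end{proof}

\section{Characterizing matrix families by joint singular value expansion}\label{sec3}
We begin with a statement about an odd number of arbitrary inner products. We then use it to split each $A_i$ into two parts, which are paired with parts of the two neighboring matrices.

\subsection{Almost orthogonal subspaces for several inner products}

\begin{theorem}\label{thm:cycle}
Let $N\ge3$ be odd, let $\langle\cdot,\cdot\rangle_1,\dots,\langle\cdot,\cdot\rangle_N$ be inner products on $\R^r$, $r\ge2$, and put $k=\lfloor r/2\rfloor$. There are subspaces $U_1,\dots,U_N$, with $\dim U_i=k$ for odd $i$ and $\dim U_i=r-k$ for even $i$, such that
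\begin{equation}\label{eq:cycle}
|\langle u,w\rangle_i|\le\delta_N\|u\|_i\|w\|_i\qquad(u\in U_i,\ w\in U_{i+1},\ 1\le i\le N),
\end{equation}
where $U_{N+1}=U_1$.
\end{theorem}

Taking successive orthogonal complements satisfies the first $N-1$ conditions exactly. To close the cycle exactly as well, $U_1$ must be totally isotropic for a certain nonsymmetric bilinear form, and no such subspace need exist over $\R$. We will rotate each pairing until one does.

Three lemmas prepare the proof. The \emph{cosquare} of an invertible $B\in\R^{r\times r}$ is $C=B^{-\top}B$; see \cite{HS} for its role in congruence. It satisfies
\begin{equation}\label{eq:recip}
C^{-1}=B^{-\top}C^\top B^\top ,
\end{equation}
so its spectrum, with multiplicities, is invariant under $\lambda\mapsto1/\lambda$. The first lemma is a standard fact about bilinear forms, and we include its proof.

\begin{lemma}\label{lem:iso}
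Suppose $C$ has no nonreal eigenvalue of modulus one, and the eigenvalue $1$ has algebraic multiplicity at most one. Then there is a subspace $U\subseteq\R^r$ of dimension $\lfloor r/2\rfloor$ with $x^\top By=0$ for all $x,y\in U$.
\end{lemma}
\begin{proof}
Put $b(x,y)=x^\top By$ and extend $b$ bilinearly to $\mathbb C^r$. The cosquare is characterized by $b(x,y)=b(Cy,x)$, which also gives $b(x,y)=b(Cx,Cy)$. We use induction on $r$, the case $r\le1$ being trivial.

For $r\ge2$ there is an eigenvalue $\lambda\ne1$. Take an eigenvector $z$, real if $\lambda$ is real. From $b(z,z)=\lambda b(z,z)$ we get $b(z,z)=0$. If $\lambda$ is nonreal, then $b(z,\bar z)=|\lambda|^2b(z,\bar z)$ gives $b(z,\bar z)=0$. These identities and their conjugates show that $b$ vanishes on $W\times W$, where $W=\spn\{\operatorname{Re}z,\operatorname{Im}z\}$. Also $CW=W$ and $d:=\dim W\in\{1,2\}$.

Since $b(x,w)=b(Cw,x)$, the left and right $b$-orthogonal complements of $W$ coincide. This common subspace $W^\circ$ has dimension $r-d$, contains $W$, and is $C$-invariant. Its own complement contains $W$ and has dimension $d$, so it equals $W$. Hence $b$ induces a nondegenerate form on $W^\circ/W$. The cosquare of that form is the map induced by $C$, whose characteristic polynomial divides that of $C$. By induction, $W^\circ/W$ has a totally isotropic subspace of dimension $\lfloor r/2\rfloor-d$. Let $U$ be its preimage.
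\end{proof}

We denote by $\Pi_\lambda$ the spectral projector of $C$ for a simple eigenvalue $\lambda$.

\begin{lemma}\label{lem:deriv}
Let $B(t)$ be a differentiable curve of invertible matrices with $B'=BK$. Every simple eigenvalue $\lambda$ of the cosquare satisfies
\[
\lambda'/\lambda=\tr(\Pi_\lambda K)-\tr(\Pi_{1/\lambda}K).
\]
\end{lemma}
\begin{proof}
We have $C'=CK-B^{-\top}K^\top B=C(K-B^{-1}K^\top B)$. The formula $\lambda'=\tr(\Pi_\lambda C')$ and a transposition give
\[
\lambda'/\lambda=\tr(\Pi_\lambda K)-\tr(B^{-\top}\Pi_\lambda^\top B^\top K).
\]
By \eqref{eq:recip}, $B^{-\top}\Pi_\lambda^\top B^\top$ is the spectral projector of $C^{-1}$ for $\lambda$, which is $\Pi_{1/\lambda}$.
\end{proof}

The third lemma says that these traces can be prescribed with a bound that does not depend on the conditioning of the eigenvectors.

\begin{lemma}\label{lem:assign}
Fix an inner product on $\R^r$, and let $C$ be any real matrix with simple eigenvalues. For each eigenvalue $\lambda$, let $\omega_\lambda\in\R$ be given, with $\omega_{\bar\lambda}=-\omega_\lambda$. There is a real skew-adjoint $K$ with
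\[
\tr(\Pi_\lambda K)=\iu\,\omega_\lambda\quad\text{for all }\lambda,\qquad \|K\|\le\max_\lambda|\omega_\lambda|,
\]
where $\|\cdot\|$ is the operator norm. Locally, $K$ can be chosen to depend smoothly on $C$ and the $\omega_\lambda$.
\end{lemma}
\begin{proof}
Work in an orthonormal basis in which $C$ has real Schur form. Each $\Pi_\lambda$ is a polynomial in $C$. It is therefore block upper triangular, and its only nonzero diagonal block is the one belonging to $\lambda$. We take $K$ block diagonal, so that only this block contributes to $\tr(\Pi_\lambda K)$. For real $\lambda$ we have $\omega_\lambda=0$, and we set the block of $K$ to zero.

Let $T$ be a $2\times2$ diagonal block of $C$ with eigenvalue $\lambda=\alpha+\iu\beta$, $\beta>0$. The matrix $S=(T-\alpha I)/\beta$ has trace $0$ and determinant $1$, and the corresponding block of $\Pi_\lambda$ is $(I-\iu S)/2$. Since $s_{12}s_{21}=-1-s_{11}^2\le-1$, we have $|s_{12}-s_{21}|\ge2$. Choose the block of $K$ as
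\[
c\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad c=-\frac{2\omega_\lambda}{s_{12}-s_{21}} .
\]
Then $|c|\le|\omega_\lambda|$ and $\tr(\Pi_\lambda K)=-\frac{\iu}{2}c(s_{12}-s_{21})=\iu\,\omega_\lambda$. Conjugation gives the condition for $\bar\lambda$.

A locally smooth Schur basis is obtained by applying Gram--Schmidt, in a fixed order, to smooth real eigenvectors and to the real and imaginary parts of one smooth eigenvector for each conjugate pair.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
\emph{Step 1: the bilinear form.} Write $\langle u,w\rangle_i=u^\top G_iw$, and let $\mathcal O_i=\{Q:Q^\top G_iQ=G_i\}$. For an invertible $Z$ and $Q=(Q_1,\dots,Q_N)\in\mathcal O:=\prod_i\mathcal O_i$, put
\begin{equation}\label{eq:B}
H_1=Z^\top G_1Q_1,\qquad H_i=G_iQ_i\ \ (i\ge2),\qquad
B(Q)=H_1H_2^{-\top}H_3\cdots H_{N-1}^{-\top}H_N .
\end{equation}
For even $i$ we have $H_i^{-\top}=Q_iG_i^{-1}$. Hence for every $i$ we can write $B=L_iQ_iR_i$, where $L_i$ and $R_i$ are invertible, smooth in $Q$, and independent of $Q_i$. Along a curve with $Q_i'=Q_iK_i$ for all $i$, the product rule gives
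\begin{equation}\label{eq:Bprime}
B'=B\sum_{i=1}^NR_i^{-1}K_iR_i .
\end{equation}
Let $C(Q)$ be the cosquare of $B(Q)$, and let $\Omega\subseteq\mathcal O$ be the open set on which its eigenvalues are simple.

The invertible matrices whose cosquare has simple eigenvalues are those at which a certain rational function, the discriminant, is nonzero. One such matrix is the direct sum of the blocks $\left(\begin{smallmatrix}0&1\\ j+1&0\end{smallmatrix}\right)$, $1\le j\le k$, with an extra block $(1)$ if $r$ is odd. These matrices are therefore dense. So we may fix $Z$, as close to $I$ as we wish, such that $(I,\dots,I)\in\Omega$.

\emph{Step 2: the flow.} Call an eigenvalue \emph{elliptic} if it is nonreal and has modulus one, and write it as $\lambda=-e^{\iu\varphi}$ with $0<|\varphi|<\pi$. The spectrum of $C(Q)$ is invariant under $\lambda\mapsto\bar\lambda$ and $\lambda\mapsto1/\bar\lambda$. Under small changes of $Q\in\Omega$, a real eigenvalue thus stays real and an elliptic one stays elliptic. An eigenvalue off the unit circle stays off it. Consequently
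\[
\omega_\lambda=\begin{cases}-\varphi/(2N),&\lambda=-e^{\iu\varphi}\text{ elliptic},\\0,&\text{otherwise}\end{cases}
\]
is smooth along each local eigenvalue branch on $\Omega$. It satisfies $\omega_{\bar\lambda}=\omega_{1/\lambda}=-\omega_\lambda$.

Apply Lemma \ref{lem:assign} to $R_iC(Q)R_i^{-1}$ and $\langle\cdot,\cdot\rangle_i$. Near each point of $\Omega$ we obtain a smooth $K_i(Q)$, skew-adjoint for $\langle\cdot,\cdot\rangle_i$, with
\begin{equation}\label{eq:Ki}
\tr(\Pi_\lambda R_i^{-1}K_iR_i)=\iu\,\omega_\lambda\quad\text{for all }\lambda,\qquad \|K_i\|_i\le\max_\lambda|\omega_\lambda| ,
\end{equation}
where $\Pi_\lambda$ refers to $C(Q)$. At each point these conditions are convex in $K_i$. A partition of unity therefore gives smooth $K_i$ satisfying them on all of $\Omega$.

Let $Q(t)$, $0\le t<t_*$, be the maximal solution in $\Omega$ of
\[
Q_i'=Q_iK_i(Q),\qquad Q_i(0)=I\qquad(1\le i\le N).
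\]
By Lemma \ref{lem:deriv}, \eqref{eq:Bprime} and \eqref{eq:Ki}, each eigenvalue obeys $\lambda'/\lambda=2N\iu\,\omega_\lambda$. Hence the elliptic eigenvalues move according to $\varphi(t)=e^{-t}\varphi(0)$, and all others are constant. In particular,
\begin{equation}\label{eq:speed}
\|K_i(Q(t))\|_i\le\frac{\pi}{2N}e^{-t},
\end{equation}
so $Q(t)$ has a limit $Q^*\in\mathcal O$ as $t\to t_*$.

If $t_*$ were finite, the limits of the elliptic eigenvalues would be distinct and still elliptic. Then $Q^*\in\Omega$, contrary to maximality. So $t_*=\infty$, and every elliptic eigenvalue tends to $-1$. The remaining eigenvalues of $C(Q^*)$ are the nonelliptic eigenvalues of $C(Q(0))$, which are distinct. Thus $B(Q^*)$ satisfies the hypothesis of Lemma \ref{lem:iso}.

\emph{Step 3: the subspaces.} Evaluate \eqref{eq:B} at $Q^*$, and let $U_1$ be a $k$-dimensional totally isotropic subspace for $B(Q^*)$. For $1\le i<N$, put
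\[
U_{i+1}=\{w:u^\top H_iw=0\text{ for all }u\in U_i\}.
\]
The dimensions alternate between $k$ and $r-k$, and $U_{i+2}=H_{i+1}^{-1}H_i^\top U_i$ for $i\le N-2$. So each $u\in U_N$ has the form $H_{N-1}^{-1}H_{N-2}^\top\cdots H_2^{-1}H_1^\top x$ with $x\in U_1$. For $w\in U_1$ it follows that $u^\top H_Nw=x^\top B(Q^*)w=0$. Therefore, for $u\in U_i$ and $w\in U_{i+1}$,
\[
\langle Zu,Q_1^*w\rangle_1=0\quad(i=1),\qquad \langle u,Q_i^*w\rangle_i=0\quad(2\le i\le N),
\]
where $Q_i^*$ is the $i$-th component of $Q^*$.

If $\|w\|_i=1$, the curve $Q_i(t)w$ lies on the unit sphere of $\|\cdot\|_i$ and has length at most $\pi/(2N)$ by \eqref{eq:speed}. A nonzero vector orthogonal to $Q_i^*w$ thus makes an angle with $w$ that differs from $\pi/2$ by at most $\pi/(2N)$. This proves \eqref{eq:cycle}, except that $Zu$ stands in place of $u$ when $i=1$. Finally let $Z\to I$ through admissible values. By compactness of the Grassmannians the subspaces converge along a subsequence, and their limits satisfy \eqref{eq:cycle}.
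\end{proof}

\subsection{The joint singular value expansion}

\begin{theorem}\label{thm:main}
Let $N\ge2$, and let $A_i\in\R^{m_i\times n}$, $1\le i\le N$, have joint rank $r\ge2$. The family has a joint SVE with
\[
\ell\le\Big\lceil\frac{Nr}{2}\Big\rceil,\qquad \|P_i^\top P_i-I\|_2\le\delta_N,\qquad |J_i|=\rank A_i\quad(1\le i\le N).
\]
All $p_{ij}$ are unit vectors, and each $j$ belongs to at most two of the sets $J_i$. In particular, all conclusions of Proposition \ref{prop:basic} hold with $\delta=\delta_N$.
\end{theorem}
\begin{proof}
For even $N$, apply Theorem \ref{thm:pair}, in the form \eqref{eq:matrix}, to $\{A_1,A_2\},\dots,\{A_{N-1},A_N\}$. Each pair contributes at most $r$ vectors $y_j\in\calR(M)$, and joining these lists proves the claim.

Now let $N$ be odd, write $\delta=\delta_N$, and read the index $i$ modulo $N$. If the columns of $W$ are a Euclidean orthonormal basis of $\calR(M)$, then $A_i=(A_iW)W^\top$. We may therefore assume $n=r$. Put $E_i=A_i^\top A_i$.

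\emph{Step 1: splitting $E_i$.} For $\varepsilon>0$, apply Theorem \ref{thm:cycle} with $G_i=(E_i+\varepsilon I)^{-1}$. Put
\[
V_i=U_i\quad(i<N),\qquad V_N=U_N\oplus(U_N+U_1)^{\perp_N}.
\]
Since $\delta<1$, we have $U_N\cap U_1=\{0\}$ and so $\dim V_N=r-k$. The added summand is orthogonal to both $U_N$ and $U_1$ for $\langle\cdot,\cdot\rangle_N$, so \eqref{eq:cycle} holds for all $u\in V_i$. The numbers $d_i=\dim V_i$ do not depend on $\varepsilon$, and
\[
d_i+\dim U_{i+1}=r,\qquad \sum_{i=1}^Nd_i=\frac{N-1}{2}\,r+r-k=\Big\lceil\frac{Nr}{2}\Big\rceil .
\]

Let the columns of $Y_i^-$ and $Y_i^+$ be $G_i$-orthonormal bases of $V_i$ and $U_{i+1}$. The square matrix $Y_i=(Y_i^-\ Y_i^+)$ satisfies $\|Y_i^\top G_iY_i-I\|_2\le\delta$. Since $G_i^{1/2}Y_iY_i^\top G_i^{1/2}$ has the same eigenvalues as $Y_i^\top G_iY_i$,
\[
(1-\delta)(E_i+\varepsilon I)\preceq Y_iY_i^\top\preceq(1+\delta)(E_i+\varepsilon I).
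\]
The positive semidefinite matrices $Y_i^\pm(Y_i^\pm)^\top/(1-\delta^2)$ are thus bounded as $\varepsilon\to0$. Let $F_i^\pm$ be their limits along a common subsequence, and put $F_i=F_i^-+F_i^+$. The columns of $Y_{i-1}^+$ and $Y_i^-$ lie in $V_i$, and rank cannot increase in a limit. Hence
\begin{equation}\label{eq:F}
(1-\delta)F_i\preceq E_i\preceq(1+\delta)F_i,\qquad \rank(F_{i-1}^++F_i^-)\le d_i .
\end{equation}

\emph{Step 2: splitting $A_i$.} Fix $i$. Theorem \ref{thm:pair}, applied to $\{(F_i^-)^{1/2},(F_i^+)^{1/2}\}$, gives linearly independent vectors $z_j$ with
\[
F_i^-=\sum_jc_j^2z_jz_j^\top,\qquad F_i^+=\sum_js_j^2z_jz_j^\top,\qquad c_j^2+s_j^2=1 .
\]
Collect the $z_j$ with $c_j\ne0$ as the columns of $T^-$, and the others as the columns of $T^+$; either block may be empty. Then $T=(T^-\ T^+)$ has full column rank, $TT^\top=F_i$, and $\calR(T^\pm)\subseteq\calR(F_i^\pm)$.

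By \eqref{eq:F}, $\calR(T)=\calR(A_i^\top)$. So $A_i=PT^\top$ for a matrix $P=(P^-\ P^+)$ with $\rank A_i$ columns, and \eqref{eq:F} becomes $\|P^\top P-I\|_2\le\delta$. Put $A_i^\pm=P^\pm(T^\pm)^\top$. Then
\[
A_i=A_i^-+A_i^+,\qquad \rank A_i=\rank A_i^-+\rank A_i^+ .
\]
For unit vectors $a$ and $b$, the Gram matrix of $P^-a$ and $P^+b$ is a compression of $P^\top P$. Lemma \ref{lem:wielandt} therefore gives
\begin{equation}\label{eq:left}
|u^\top w|\le\delta\|u\|_2\|w\|_2\qquad(u\in\calR(A_i^-),\ w\in\calR(A_i^+)).
\end{equation}

\emph{Step 3: pairing the parts.} By \eqref{eq:F}, the pair $\{A_{i-1}^+,A_i^-\}$ has joint rank at most $d_i$. Apply Theorem \ref{thm:pair} to each of these $N$ pairs, and add the resulting factorizations of $A_i^-$ and $A_i^+$. This gives \eqref{eq:matrix} with at most $\sum_id_i$ right vectors, each used by at most two matrices. The columns of $P_i$ consist of an orthonormal basis of $\calR(A_i^-)$ and an orthonormal basis of $\calR(A_i^+)$. Hence $|J_i|=\rank A_i$, and \eqref{eq:left} gives $\|P_i^\top P_i-I\|_2\le\delta$.
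\end{proof}

For odd $N$, the left factors in Theorem \ref{thm:main} have condition number at most
\[
\sqrt{\frac{1+\delta_N}{1-\delta_N}}=\tan\Big(\frac\pi4+\frac{\pi}{4N}\Big)\le\sqrt3 .
\]

\section{Optimality of the length and the level}\label{sec4}

\begin{theorem}\label{thm:lower}
Let $N,r\ge2$ and $0\le\delta<1$.
\begin{enumerate}
\item[(i)] We have $\ell(N,r,\delta)\ge\lceil Nr/2\rceil$, with equality if $\delta\ge\delta_N$.
\item[(ii)] If $N$ is odd, $r\ge6$ is even and $\delta<\delta_N$, then $\ell(N,r,\delta)>Nr/2$.
\item[(iii)] If $\delta<\delta_3=1/2$, then $\ell(3,r,\delta)\ge\lfloor5r/3\rfloor$.
\end{enumerate}
\end{theorem}

All three parts come from one family of test matrices, whose limiting behavior is recorded in a lemma.

\begin{lemma}\label{lem:limit}
Let $r=3k+2h\ge2$ with integers $k,h\ge0$, let $N\ge2$ and $\delta<1$, and put $\ell=\ell(N,r,\delta)$. There are vectors $w_{ij}\in\R^k\times\R^{k+h}$, $1\le i\le N$, $1\le j\le\ell$, such that:
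\begin{enumerate}
\item[(a)] $(1+\delta)^{-1}I\preceq\sum_jw_{ij}w_{ij}^\top\preceq(1-\delta)^{-1}I$ for each $i$;
\item[(b)] for each $j$, at most two of $w_{1j},\dots,w_{Nj}$ are nonzero;
\item[(c)] if two of them are nonzero, they are parallel and lie in $\R^k\times\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\tau\ge1$, consider the $(2k+h)\times r$ matrices of full row rank
\[
A_i(\tau)=\left[\begin{pmatrix}1&-i&0\\0&\tau&-\tau i\end{pmatrix}\otimes I_k\right]\oplus\Big[\begin{pmatrix}1&i\end{pmatrix}\otimes I_h\Big],\qquad i=1,\dots,N .
\]
The rows of the $2\times3$ block span the coefficient vectors of the polynomials of degree at most two that vanish at $i$. For $i\ne i'$, put $f_{ii'}=(1,-i-i',ii')^\top$. The row spaces of $A_i(\tau)$ and $A_{i'}(\tau)$ intersect in $\{(f_{ii'}\otimes z,0):z\in\R^k\}$. Hence any two row spaces span $\R^r$, and any three intersect trivially. Moreover,
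\begin{equation}\label{eq:shared}
(f_{ii'}\otimes z,\,0)=A_i(\tau)^\top(z,\,-i'z/\tau,\,0).
\end{equation}

The family has joint rank $r$, so it satisfies \eqref{eq:equiv} with $\ell$ terms, some possibly zero. The left inequality there shows that $\sigma_{ij}y_j=A_i(\tau)^\top w_{ij}(\tau)$ for a unique $w_{ij}(\tau)$. Since $A_i(\tau)$ is onto, \eqref{eq:equiv} is equivalent to (a) for these vectors.

If $w_{ij}(\tau)\ne0$, then $y_j$ is a nonzero vector in the row space of $A_i(\tau)$. This gives (b). If $w_{ij}(\tau)$ and $w_{i'j}(\tau)$ are both nonzero, then by \eqref{eq:shared} they are multiples of $(z,-i'z/\tau,0)$ and $(z,-iz/\tau,0)$ for the same $z$.

By (a), all these vectors are bounded uniformly in $\tau$. Let $w_{ij}$ be their limits along a common sequence $\tau\to\infty$. Property (a) passes to the limit. A nonzero limit comes from vectors that are eventually nonzero, so (b) and (c) follow too.
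\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For the vectors of Lemma \ref{lem:limit}, put $I_i=\{j:w_{ij}\ne0\}$ and $W_i=(w_{ij})_{j\in I_i}$. Let $S$ be the set of indices that lie in two of the sets $I_i$. By (a), $W_i$ has full row rank, and by (c) its last $k+h$ rows vanish in the columns from $S$. Therefore
\begin{equation}\label{eq:count1}
|I_i|\ge2k+h,\qquad |I_i\setminus S|\ge k+h .
\end{equation}
Since $\sum_i|I_i\cap S|=2|S|$,
\begin{equation}\label{eq:count2}
\ell\ge\sum_i|I_i|-|S|=\frac12\sum_i\big(|I_i|+|I_i\setminus S|\big)\ge\frac{Nr}{2}.
\end{equation}

(i) Every $r\ge2$ has the form $3k+2h$, so \eqref{eq:count2} gives the lower bound. Theorem \ref{thm:main} gives equality for $\delta\ge\delta_N$.

(ii) Take $k=2$ and $h=(r-6)/2$, and suppose $\ell=Nr/2$. Then equality holds in \eqref{eq:count1} for every $i$, so $W_i$ is square and $|I_i\cap S|=2$. By (a), the eigenvalues of $W_i^\top W_i$ lie in $[(1+\delta)^{-1},(1-\delta)^{-1}]$. By Lemma \ref{lem:wielandt}, the cosine between any two columns of $W_i$ is at most $\delta$ in absolute value.

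Regard each $j\in S$ as an edge joining the two indices $i$ with $j\in I_i$. This defines a loopless $2$-regular multigraph on $N$ vertices. Since $N$ is odd, it contains a cycle of odd length $q\le N$. By (c), each edge carries a line in $\R^2\times\{0\}$. At each vertex of the cycle, the incoming line is taken to the outgoing one by a rotation through $\pi/2+\eta_s$, where $|\eta_s|\le\arcsin\delta$. One circuit returns to the starting line, so
\[
q\pi/2+\eta_1+\dots+\eta_q\in\pi\mathbb Z .
\]
As $q$ is odd, this forces $q\arcsin\delta\ge\pi/2$. Hence $\delta\ge\sin(\pi/(2q))\ge\delta_N$, a contradiction.

(iii) Let $N=3$ and write $r=3k+2h$ with $h\in\{0,1,2\}$, so that $5k+3h=\lfloor5r/3\rfloor$. For $j\in I_i\cap S$, write $w_{ij}=\rho_{ij}z_j$, where $\rho_{ij}\ne0$ and the unit vector $z_j\in\R^k\times\{0\}$ depends only on $j$. Given $c\in\R^S$, put
\[
u_{ii'}=\sum_{j\in I_i\cap I_{i'}}c_jz_j\qquad(i\ne i').
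\]
Define $c^{(i)}\in\R^{I_i}$ by $c^{(i)}_j=c_j/\rho_{ij}$ for $j\in I_i\cap S$ and $c^{(i)}_j=0$ otherwise. We claim that the homogeneous linear system
\begin{equation}\label{eq:system}
u_{12}+u_{13}+u_{23}=0,\qquad c^{(i)}\perp\calN(W_i)\quad(i=1,2,3)
\end{equation}
has only the solution $c=0$.

Let $\{i,i',i''\}=\{1,2,3\}$. We have $W_ic^{(i)}=u_{ii'}+u_{ii''}$, and changing the signs of the entries in $I_i\cap I_{i''}$ produces $u_{ii'}-u_{ii''}$ instead. For a solution of \eqref{eq:system}, property (a) thus gives
\[
\|u_{ii'}+u_{ii''}\|_2^2\ge\frac{\|c^{(i)}\|_2^2}{1+\delta},\qquad
\|u_{ii'}-u_{ii''}\|_2^2\le\frac{\|c^{(i)}\|_2^2}{1-\delta}.
\]
Put $s=\|u_{12}\|_2^2+\|u_{13}\|_2^2+\|u_{23}\|_2^2$ and $\gamma=\sum_i\|c^{(i)}\|_2^2$. Because the three vectors add up to zero, the left sides sum over $i$ to $s$ and $3s$, respectively. So $3(1-\delta)\gamma\le(1+\delta)\gamma$. For $\delta<1/2$ this gives $\gamma=0$, which proves the claim.

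The system \eqref{eq:system} therefore has at least as many equations as unknowns:
\[
|S|\le k+\sum_{i=1}^3\big(|I_i|-2k-h\big).
\]
The first inequality in \eqref{eq:count2} now gives $\ell\ge5k+3h$.
\end{proof}

\begin{remark}
The lower bounds use only \eqref{eq:equiv}, without the normalization of the $\sigma_{ij}$. For fixed $\ell$ and $\delta<1$, solvability of \eqref{eq:equiv} is preserved under limits of the $A_i^\top A_i$, because the $\sigma_{ij}$ are bounded once the $y_j$ are scaled to unit length. Append the rows $\varepsilon I_r$ to each $A_i(\tau)$ and let $\varepsilon\to0$. It follows that Theorem \ref{thm:lower} also holds for families of matrices of full column rank, which is the setting of \cite{PSVA}.
\end{remark}

\section{Joint expansions with orthonormal left vectors}\label{sec5}
For even $N$, Theorem \ref{thm:lower}(i) settles level zero. For odd $N$, one vector can always be saved from the pairwise count.

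\begin{proposition}\label{prop:exact}
If $N\ge3$ is odd and $r\ge2$, then $\ell(N,r,0)\le(N+1)r/2-1$.
\end{proposition}
\begin{proof}
Expanding $A_1,\dots,A_{N-1}$ in pairs gives a list of at most $(N-1)r/2$ nonzero vectors $y_j\in\calR(M)$. For any orthonormal basis $\{p_s\}$ of $\calR(A_N)$ we have $A_N=\sum_sp_s(A_N^\top p_s)^\top$, which adds $\rank A_N$ right vectors. This suffices if $\rank A_N<r$ or the list is empty.

Otherwise $\calR(A_N^\top)=\calR(M)$, so $y_1=A_N^\top w$ for some nonzero $w\in\calR(A_N)$. Choose $p_1=w/\|w\|_2$. Then $A_N^\top p_1$ is a positive multiple of $y_1$, and only $r-1$ new vectors are needed.
\end{proof}

For $r\in\{2,3\}$ this bound equals $\lceil Nr/2\rceil$, so some restriction on $r$ is necessary in Theorem \ref{thm:lower}(ii).

Our lower bound for $N=3$ is modeled on Strassen's commutator bound for tensor rank \cite{St}; rank and inertia bounds based on commutators are also used for commuting extensions \cite{DST,KSW}. Strassen's bound is at most $3r/2$. Since the weights $\sigma_{ij}^2$ are nonnegative, we can use the inertia of an anticommutator instead. Let $\nu_+$ and $\nu_-$ count the positive and negative eigenvalues of a symmetric matrix.

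\begin{proposition}\label{prop:inertia}
Let $N=3$ and $n=r$, put $E_i=A_i^\top A_i$, and suppose $E_3$ is invertible. Every joint SVE of level zero has length
\[
\ell\ge r+\nu_-\big(E_1E_3^{-1}E_2+E_2E_3^{-1}E_1\big).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:equiv} with $\delta=0$,
\[
\Gamma:=\begin{pmatrix}0&E_3&E_2\\E_3&0&E_1\\E_2&E_1&0\end{pmatrix}
=\sum_{j=1}^{\ell}\begin{pmatrix}0&\sigma_{3j}^2&\sigma_{2j}^2\\\sigma_{3j}^2&0&\sigma_{1j}^2\\\sigma_{2j}^2&\sigma_{1j}^2&0\end{pmatrix}\otimes y_jy_j^\top .
\]
Each $3\times3$ factor has trace zero and determinant $2\sigma_{1j}^2\sigma_{2j}^2\sigma_{3j}^2\ge0$. If it had two positive eigenvalues, the third would be negative, and so would the determinant. Each summand thus has at most one positive eigenvalue. Since $\nu_+$ is subadditive, $\nu_+(\Gamma)\le\ell$.

The leading $2r\times2r$ block of $\Gamma$ is invertible and has $r$ positive eigenvalues. Its Schur complement is $-(E_1E_3^{-1}E_2+E_2E_3^{-1}E_1)$. Additivity of inertia gives the claim.
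\end{proof}

\begin{theorem}\label{thm:three}
For every $r\ge2$, we have $\ell(3,r,0)=2r-1$.
\end{theorem}
\begin{proof}
Proposition \ref{prop:exact} gives the upper bound. For the lower bound, put
\[
E_1=\operatorname{diag}(1,\dots,r),\qquad E_2=\Big(\frac1{a+b}\Big)_{a,b=1}^r-\frac\varepsilon2E_1^{-1},\qquad E_3=I_r .
\]
The Cauchy matrix $(1/(a+b))$ is the Gram matrix of $e^{-t},\dots,e^{-rt}$ in $L^2(0,\infty)$. So $E_2$ is positive definite for small $\varepsilon>0$, and we may take $A_i=E_i^{1/2}$. With $\mathbf 1=(1,\dots,1)^\top$,
\[
E_1E_2+E_2E_1=\mathbf 1\mathbf 1^\top-\varepsilon I_r .
\]
This matrix has at least $r-1$ negative eigenvalues, so Proposition \ref{prop:inertia} gives $\ell\ge2r-1$.
\end{proof}

\section{Conclusion and outlook}\label{sec6}
We have extended the SVE characterization of the GSVD from pairs to arbitrary finite families of real matrices with the same number of columns. For $N,r\ge2$, the worst-case length is exactly $\lceil Nr/2\rceil$ at every level in $[\delta_N,1)$. For odd $N$ and even $r\ge6$, the threshold $\delta_N=\sin(\pi/(2N))$ is exact as well. For three matrices and $r\ge2$, the results read
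\[
\ell(3,r,0)=2r-1,\qquad
\ell(3,r,\delta)\ge\Big\lfloor\frac{5r}3\Big\rfloor\ \ \Big(0<\delta<\frac12\Big),\qquad
\ell(3,r,\delta)=\Big\lceil\frac{3r}2\Big\rceil\ \ \Big(\frac12\le\delta<1\Big).
\]

Some cases below the threshold remain open. For odd $N\ge5$ and $r\ge4$, we have placed $\ell(N,r,0)$ between $\lceil Nr/2\rceil$ and $(N+1)r/2-1$ but have not determined it. Nor have we determined $\ell(N,r,\delta)$ in general for odd $N$ and $0<\delta<\delta_N$. As for computation, the expansion for even $N$ is assembled from $N/2$ ordinary GSVDs, to which the generalized Golub--Kahan bidiagonalization of \cite{Li} applies. For odd $N$ our proof passes through a flow and through limits, and turning it into an efficient algorithm is a natural next problem.

\end{document}
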